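\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{The Cost of Quantum Control at the Boundary}
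\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A free particle on an interval can be steered approximately between any two states by varying the phase of its quasi-periodic boundary conditions. We determine, up to constant factors, the least total variation of the phase that this requires when the duration of the control is unrestricted. For the worst pair of states on $N$ consecutive momentum levels, and any error $0<\eps\le1$, it is of order $\sqrt{N/\log N}$. For the worst target in a Sobolev ball of exponent $s$, starting from a fixed eigenstate, its order as $\eps\to0$ is $\eps^{1-1/(2s)}/\sqrt{\log(1/\eps)}$ if $0<s<1/2$, $\log(1/\eps)$ if $1/2\le s<1$, and $1$ if $s\ge1$.
\end{abstract}

\section{Introduction}

A controllability theorem says that a quantum state can be prepared, but not what the preparation consumes. For an infinite-dimensional system the difference matters, since the resources may grow without bound with the accuracy and with the number of levels that the target occupies. Their rate of growth limits how far such a theorem can be improved.

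Balmaseda and P\'erez-Pardo \cite{BP} proposed to control a free particle on an interval through the parameter $A(t)$ of its quasi-periodic boundary conditions. They studied the approximate controllability of this system by comparing it with a bilinear one whose input is $u=A'$, to which they applied the theorem of Chambrion et al.\ \cite{CMSB}. The scheme was extended to graph-like manifolds in \cite{BLP1}.

We measure a boundary control by its total variation $\int|A'|\,dt$. In the magnetic description of the system this is the number of flux quanta swept, counted without sign. It is also the $L^1$ norm of the input $u$. That norm is the natural cost when time is free, because the $L^p$ norms with $p>1$ do not distinguish between energy levels \cite{BCC1}.

The known upper bounds on the $L^1$ norm, which concern Hamiltonians of the form $H_0+uH_1$, come from driving one transition at a time \cite{BCCS,Ch1}. For states on $N$ levels, the bound of \cite[Thm.~2.12]{BLP2} is $5\pi(N-1)/2$ divided by the weakest coupling used. Recent estimates for a related minimal time problem in finite dimension also add up the costs of single transitions, along a spanning tree \cite{Ch2,CM}. Lower bounds have been obtained by following one coefficient of the state \cite[\S4.5]{CMSB} or the growth of a Sobolev norm \cite{BCC2}. On $N$ levels of the system of \cite{BP} these two arguments give, respectively, a constant and a multiple of $\log N$.

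We show that the true order is neither $N$ nor $\log N$. With unrestricted time, the worst pair of states on $N$ consecutive momentum levels costs
\[
 \sqrt{N/\log N}
\]
up to absolute constants, for every error $0<\eps\le1$ (Theorem~\ref{thm:levels}). The lower bound holds for most targets, and allows controls that jump and that excite arbitrarily high levels. The upper bound is achieved by smooth controls with arbitrarily small amplitude and derivative. We also find the order of the worst cost, from a fixed eigenstate, on a Sobolev ball of each exponent $s>0$ (Theorem~\ref{thm:sobolev}). It changes at $s=1/2$ and at $s=1$, and it stays bounded as $\eps\to0$ exactly when $s\ge1$. We give no upper bound on the duration of the controls.

Several ideas in the proofs come from other subjects. A counting bound, matched by a construction that saves a logarithm by grouping equal patterns, is the scheme of Shannon and Lupanov for Boolean circuits \cite{Sh,Lu}. A square-root law is known for the number of $T$ gates needed to prepare a state of qubits \cite{LKS,GKW}, a different model and cost. Our counting uses Maurey's empirical method \cite{Pi}, in a form close to Campbell's random product formula \cite{Ca}. The construction uses Grover's amplification of a small imprint on a flat state \cite{Gr}, and the fact that few random sign vectors have a large convex hull \cite{GH}. Two features of the boundary control system make these ideas applicable. Its quadratic spectrum allows many transitions to be driven at once at a small total cost. Moreover, the commutator of its coupling with a momentum cutoff has a Hilbert--Schmidt norm bounded independently of the scale, so that the infinitely many remaining levels cannot defeat the count.

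Section~\ref{sec:cost} fixes the control problem, and Section~\ref{sec:effective} describes the Hamiltonians that a given variation can simulate. The lower bound occupies Section~\ref{sec:lower} and the construction Section~\ref{sec:upper}. The main theorems are deduced in Section~\ref{sec:main}.

\section{Boundary Controls and Their Cost}\label{sec:cost}

Let $\HH=L^2(0,2\pi)$; other lengths reduce to this one by scaling. A state is a unit vector of $\HH$. The boundary control system of \cite{BP} is
\[
 i\partial_t\Psi=-\partial_x^2\Psi,\qquad
 \Psi(2\pi)=e^{2\pi iA(t)}\Psi(0),\qquad
 \partial_x\Psi(2\pi)=e^{2\pi iA(t)}\partial_x\Psi(0).
\]
We fix a reference value $A_0\in\R$, at which initial and final states are compared. None of our constants depends on it.

\begin{definition}
A \textbf{control} is a piecewise $C^1$ function $A:[0,T]\to\R$, with $T$ arbitrary and finitely many jumps allowed, such that $A(0)=A(T)=A_0$. Its total variation, jumps included, is denoted by $\Var A$. For $\delta>0$, the class $\mathcal A_\delta$ consists of the smooth controls that equal $A_0$ near both endpoints and satisfy $|A-A_0|\le\delta$ and $|A'|\le\delta$.
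\end{definition}

Let $X$ be multiplication by $x-\pi$, and let $P=-i\,d/dx$ with periodic boundary conditions. As in \cite{BP}, we pass to the periodic function $\Phi=e^{-iA(t)X}\Psi$. It evolves under a magnetic Laplacian with an electric term:
\begin{equation}\label{eq:magnetic}
 i\partial_t\Phi=\bigl[(P+A(t))^2+A'(t)X\bigr]\Phi .
\end{equation}
At a jump of size $h$ the wave function $\Psi$ does not change, so $\Phi$ is multiplied by $e^{-ihX}$. We write $U_A$ for the unitary map $\Phi(0)\mapsto\Phi(T)$, which is constructed in the next section.

The eigenstates at $A_0$ are the \textbf{levels} $e_n=e^{inx}/\sqrt{2\pi}$, $n\in\Z$. Supports, real vectors and matrix elements always refer to this basis. We have $\norm X=\pi$ and
\begin{equation}\label{eq:X}
 X_{nn}=0,\qquad X_{mn}=\frac{i}{m-n}\quad(m\ne n).
\end{equation}
For $k\in\Z$ the functions $A$ and $A-k$ define the same boundary conditions, and $U_{A-k}=e^{ikx}U_Ae^{-ikx}$. The levels can therefore be relabelled by a translation, at the price of changing $A_0$.

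The Sobolev space $\HH^s$ has norm $\norm\Phi_s=\norm{(1+|P|)^s\Phi}$. The states in $\HH^1$ are those of finite energy.

\begin{definition}
The \textbf{cost} of steering a state $\Phi_0$ to a state $\Phi_1$ with error $\eps>0$ is
\[
 \Cost_\eps(\Phi_0,\Phi_1)=\inf\{\Var A:\ \norm{U_A\Phi_0-\Phi_1}<\eps\}.
\]
\end{definition}

The letters $c$ and $C$ denote positive constants, absolute unless a dependence is indicated. We write $f\asymp g$ for $cg\le f\le Cg$.

\section{Effective Hamiltonians}\label{sec:effective}

For $\gamma=(a,b)\in\T^2=(\R/2\pi\Z)^2$ put
\[
 G_\gamma=e^{-i(aP^2+bP)},\qquad B_\gamma=G_\gamma^*XG_\gamma .
\]
Both families are strongly continuous. The operators $e^{i\vartheta}G_\gamma$, $\vartheta\in\R$, form a group, whose elements we call \textbf{free gates}.

Substitute $\Phi(t)=\exp\bigl(-i\int_0^t(P+A)^2\bigr)\varphi(t)$ in \eqref{eq:magnetic}. The exponential is a free gate, and
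\begin{equation}\label{eq:interaction}
 i\varphi'(t)=u(t)B_{\gamma(t)}\varphi(t),
\end{equation}
with $u=A'$ and $\gamma(t)=(t,2\int_0^tA)$. The generator is bounded, so the Dyson series solves this equation. A jump of size $h$ is included by inserting an auxiliary unit interval on which $u=h$ and $\gamma$ is constant. Thus $U_A$ is a free gate times the propagator of an equation \eqref{eq:interaction} with $\int|u|=\Var A$. In particular,
\begin{equation}\label{eq:trivial}
 |\scalar{e_m}{U_Ae_n}|\le\pi\Var A\qquad(m\ne n).
\end{equation}
Our lower bounds use only this representation. They remain valid if $\Phi$, instead of $\Psi$, is kept continuous at the jumps, as is done for the piecewise controls of \cite{BP}.

\begin{definition}
For a bounded operator $H$, let $\norm H_*\in[0,\infty]$ be the infimum of the total variation norms $\norm\mu$ of the complex measures on $\T^2$ such that $H=\int B_\gamma\,d\mu(\gamma)$. The \textbf{length} $\ell(U)$ of a unitary $U$ is the infimum of $\sum_k\norm{H_k}_*$ over all factorisations of $U$ into finitely many free gates and operators $e^{-iH_k}$ with $H_k$ self-adjoint.
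\end{definition}

By \eqref{eq:X}, a measure $\mu$ represents $H$ if and only if $H$ has zero diagonal and
\begin{equation}\label{eq:criterion}
 -i(m-n)H_{mn}=\int e^{i(a(m^2-n^2)+b(m-n))}\,d\mu(a,b)\qquad(m\ne n).
\end{equation}
A measure on $\R^2$ may be used as well, by projecting it to $\T^2$. The norm $\norm\cdot_*$ is invariant under adjoints and under conjugation by free gates. Also $\ell(UV)\le\ell(U)+\ell(V)$ and $\ell(U^{-1})=\ell(U)$.

The next proposition is an averaging result of the type used in \cite{BCCS,Ch1}. We prove it because $A$ enters \eqref{eq:magnetic} together with its derivative.

\begin{proposition}\label{prop:transfer}
Let $\ell(U)<K$ and $\delta>0$. Then $U$ is a strong limit of propagators $U_A$ with $A\in\mathcal A_\delta$ and $\Var A\le2K$.
\end{proposition}

\begin{proof}
Let $\mathcal G(K)$ be the set of unitaries that are strong limits of sequences $U_{A_k}$ with $A_k\in\mathcal A_\delta$ and $\limsup\Var A_k\le K$. It is strongly closed in the unitary group, and concatenation gives $\mathcal G(K)\mathcal G(K')\subset\mathcal G(K+K')$.

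Suppose first that $1,A_0,A_0^2$ are rationally independent. Put $\gamma_0(t)=(t,2A_0t)$. Constant controls produce $e^{-itA_0^2}G_{\gamma_0(t)}$, so by Kronecker's theorem all free gates belong to $\mathcal G(0)$.

Let $p$ be a real trigonometric polynomial of mean zero on $\T^2$, and let $H=\int p(\gamma)B_\gamma\,d\gamma$, with $d\gamma$ normalised. The function $p\circ\gamma_0$ is a finite sum of exponentials with non-zero frequencies. It is therefore the derivative of a bounded real function $\nu$ that has a bounded primitive. Choose $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$, and set
\[
 A_\eta(t)=A_0+\eta\chi(\eta t)\nu(t),\qquad 0\le t\le1/\eta .
\]
For small $\eta$ this control belongs to $\mathcal A_\delta$. Uniformly in $t$,
\[
 A_\eta'(t)=\eta\chi(\eta t)p(\gamma_0(t))+O(\eta^2),\qquad \gamma(t)=\gamma_0(t)+O(\eta),
\]
where the second estimate follows by integration by parts. In the variable $\tau=\eta t\in[0,1]$, equation \eqref{eq:interaction} has a uniformly bounded generator $M_\eta(\tau)$. Let $V_\eta(\tau)$ be its propagator. Weyl's equidistribution theorem gives $\Var A_\eta\to\norm p_{L^1}$ and, for constant $v\in\HH$,
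\[
 r_\eta(\tau):=\int_0^\tau(M_\eta-\chi H)v\longrightarrow0\quad\text{uniformly in }\tau .
\]
Approximation by step functions extends this to continuous $v(\tau)$. Take $v(\tau)=\exp(-iH\int_0^\tau\chi)v_0$. Then $(V_\eta^*v)'=iV_\eta^*r_\eta'$, and an integration by parts yields
\[
 \norm{V_\eta(1)^*e^{-iH}v_0-v_0}\le\bigl(1+\sup\norm{M_\eta}\bigr)\sup\norm{r_\eta}\longrightarrow0 .
\]
Since $U_{A_\eta}$ and $V_\eta(1)$ differ by a free gate, $e^{-iH}\in\mathcal G(\norm p_{L^1})$.

Now let $\mu$ represent a self-adjoint $H$. Its real part also represents $H$, so we take $\mu$ real. The Fej\'er means of $\mu$ have $L^1$ norm at most $\norm\mu$, and the operators they represent converge strongly to $H$. Removing their constant terms at most doubles their norms, and leaves these operators unchanged because $\int B_\gamma\,d\gamma=0$. Hence $e^{-iH}\in\mathcal G(2\norm\mu)$, and the claim follows by concatenation.

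For general $A_0$, choose $A_1$ with $1,A_1,A_1^2$ rationally independent and $h=|A_1-A_0|$ small. Apply the preceding argument at $A_1$ with $\delta/2$. Join $A_0$ to $A_1$ at both ends by smooth monotone ramps of duration $\sqrt h$, constant near their endpoints. The ramps have derivative $O(\sqrt h)$ and add $2h$ to the variation. By \eqref{eq:interaction}, their propagators tend strongly to the identity as $h\to0$.
\end{proof}

\section{A Lower Bound for Typical Targets}\label{sec:lower}

This section shows that controls of small variation have little overlap with most states.

\begin{theorem}\label{thm:overlap}
For $0\le\sigma<1/2$ there are constants $C_\sigma>0$ and $b_\sigma\ge0$, with $b_0=0$, with the following property. Let $N\ge2$, let $\Phi_0\in\HH^\sigma$ be a state, and let $\xi$ be uniformly distributed on the unit sphere of $\spn\{e_n:2N\le n<3N\}$. With probability at least $1-1/N$, all controls $A$ simultaneously satisfy
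\begin{equation}\label{eq:overlap}
 |\scalar\xi{U_A\Phi_0}|\le C_\sigma(1+\Var A)\,e^{b_\sigma\Var A}\,\norm{\Phi_0}_\sigma\,N^{-\sigma}\sqrt{\frac{\log N}{N}} .
\end{equation}
\end{theorem}

Three lemmas prepare the proof. Put $\Lambda=(1+|P|)^\sigma$. Let $\Pi$ be the projection onto the levels $N\le n\le4N$. Let $\chi$ be the continuous function that vanishes outside $[N,4N]$, equals $1$ on $[2N,3N]$ and is affine in between.

\begin{lemma}\label{lem:growth}
There is $b_\sigma\ge0$, with $b_0=0$, such that the solutions of \eqref{eq:interaction} satisfy $\norm{\varphi(t)}_\sigma\le e^{b_\sigma\int_0^t|u|}\norm{\varphi(0)}_\sigma$.
\end{lemma}

\begin{proof}
For $\sigma=0$ this is unitarity. For $\sigma>0$, put $p=1+|m|$ and $q=1+|n|$. The $(m,n)$ entry of $\Lambda X\Lambda^{-1}-X$ has modulus at most
\[
 k(p,q)=q^{-\sigma}\,\frac{p^\sigma-q^\sigma}{p-q},
\]
extended by continuity to $p=q$. This kernel is homogeneous of degree $-1$ and decreasing in each variable. Moreover $\int_0^\infty k(1,q)q^{-1/2}dq<\infty$, since $\sigma<1/2$. Schur's test with weight $q^{-1/2}$ shows that $X$ is bounded on $\HH^\sigma$. Each $G_\gamma$ is an isometry of $\HH^\sigma$, so the Dyson series gives the claim with $b_\sigma=\norm{\Lambda X\Lambda^{-1}}$.
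\end{proof}

\begin{lemma}\label{lem:HS}
The operator $Z=N^\sigma\Pi[\chi(P),X]\Lambda^{-1}$ has Hilbert--Schmidt norm at most $C_\sigma$.
\end{lemma}

\begin{proof}
We have $|\chi(m)-\chi(n)|\le\min(1,|m-n|/N)$. If $N\le m\le4N$ and $|n|>8N$, then $|m-n|\ge|n|/2$. Hence
\[
 \norm Z_{\rm HS}^2\le N^{2\sigma}(3N+1)\Bigl(N^{-2}\sum_{|n|\le8N}(1+|n|)^{-2\sigma}+4\sum_{|n|>8N}|n|^{-2-2\sigma}\Bigr).
\]
Both terms in the parentheses are $O(N^{-1-2\sigma})$.
\end{proof}

\begin{lemma}\label{lem:grid}
There is a set $\Gamma\subset\T^2$ of at most $CN^4$ points with the following property. If $p$ is a trigonometric polynomial of degree at most $16N^2$ in each variable, with values in a finite-dimensional space, then
\[
 p(\T^2)\subset\conv\{\pm2p(\gamma):\gamma\in\Gamma\}.
\]
\end{lemma}

\begin{proof}
Take a square grid of spacing at most $1/(32N^2)$. For real-valued $p$, Bernstein's inequality shows that $p$ changes by at most $\norm p_\infty/2$ between a point and the nearest grid point. Thus $\norm p_\infty\le2\max_\Gamma|p|$. In general, apply this to every real linear functional of $p$ and use the separation theorem.
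\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Let $K\ge1$ be an integer, let $\Var A\le K$, and let $\varphi$ solve \eqref{eq:interaction} with $\varphi(0)=\Phi_0$.

We first reduce the evolution to a finite alphabet. Put
\[
 \nu_K=N^{-\sigma}e^{b_\sigma K}\norm{\Phi_0}_\sigma,\qquad
 y=\nu_K^{-1}\chi(P)\varphi,\qquad
 z=\nu_K^{-1}N^{-\sigma}\Lambda G_{\gamma(t)}\varphi .
\]
Lemma~\ref{lem:growth} gives $\norm y\le1$ and $\norm z\le1$. Commuting $\chi(P)$ with $B_{\gamma(t)}$ gives the exact equation
\begin{equation}\label{eq:window}
 iy'=u\,\Pi B_{\gamma(t)}\Pi\,y+u\,G_{\gamma(t)}^*Zz .
\end{equation}
Let $Z=\sum_ks_k\kb{x_k}{x_k'}$ be a singular value decomposition, which has at most $3N+1$ terms. By Cauchy--Schwarz, $\sum_ks_k|\scalar{x_k'}z|\le\norm Z_{\rm HS}$. So $Zz$ is a convex combination of the vectors $2\norm Z_{\rm HS}\,i^lx_k$, $0\le l\le3$. Define
\[
 \mathcal B=\{\pm2\Pi B_\gamma\Pi:\gamma\in\Gamma\},\qquad
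 \mathcal F=\{4\norm Z_{\rm HS}\,i^lG_\gamma^*x_k:\gamma\in\Gamma,\ 0\le l\le3,\ \text{all }k\}.
\]
These sets do not depend on the control, and their elements have norm at most $C_\sigma$. By Lemma~\ref{lem:grid}, equation \eqref{eq:window} takes the form
\begin{equation}\label{eq:convex}
 y'=|u|\bigl(-i\mathsf B(t)y+\mathsf f(t)\bigr),\qquad \mathsf B(t)\in\conv\mathcal B,\quad \mathsf f(t)\in\conv\mathcal F .
\end{equation}
The convex weights can be chosen measurably in $t$, for instance as those of least Euclidean norm.

Next we write $y$ as the mean of a random word. Take a Poisson process of intensity $K|u(t)|\,dt$. At each of its points $t$ draw, independently of the past, a pair $(\mathsf B,\mathsf f)\in\mathcal B\times\mathcal F$ with mean $(\mathsf B(t),\mathsf f(t))$. Let $Y$ start at $y(0)$, stay constant between the points, and jump at each of them by
\begin{equation}\label{eq:step}
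 Y\longmapsto Y+K^{-1}(-i\mathsf BY+\mathsf f).
\end{equation}
The total number $J$ of jumps has mean at most $K^2$, and all moments of $Y$ are finite. The mean of $Y$ solves \eqref{eq:convex}, so $\E Y=y$. Each $\mathsf B$ is self-adjoint. Therefore $v=\E\norm Y^2-\norm y^2$ satisfies $v(0)=0$ and
\[
 v'=\frac{|u|}K\,\E\norm{-i\mathsf BY+\mathsf f}^2\le C_\sigma\frac{|u|}K(1+v).
\]
Since $\int|u|\le K$, Gr\"onwall's inequality gives $\E\norm Y^2\le C_\sigma$.

It remains to count words. Choose $Q=CN^9$ larger than $|\mathcal B||\mathcal F|$, $|\Gamma|$ and $2N$. Let $\mathcal W_{K,j}$ consist of the vectors obtained from $\nu_K^{-1}\chi(P)\Phi_0$ by $j$ maps \eqref{eq:step} followed by one $G_\gamma$, $\gamma\in\Gamma$. This set does not depend on the control and has at most $Q^{j+1}$ elements. For a fixed vector $w$ we have
\[
 \mathbb P\bigl(|\scalar\xi w|>r\norm w\bigr)\le(1-r^2)_+^{N-1}\le e^{-(N-1)r^2}.
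\]
Consequently, outside an event of probability at most $\sum_{K\ge1,\,j\ge0}Q^{j+1-2(j+K)}\le2/Q\le1/N$,
\[
 |\scalar\xi w|\le\norm w\sqrt{\frac{2(j+K)\log Q}{N-1}}\qquad\text{for all }K,\ j\text{ and }w\in\mathcal W_{K,j}.
\]
Fix such a $\xi$. At the final time, for every $\gamma\in\Gamma$,
\[
 |\scalar\xi{G_\gamma y}|\le\E|\scalar\xi{G_\gamma Y}|
 \le C\sqrt{\frac{\log N}N}\,\bigl(\E(J+K)\bigr)^{1/2}\bigl(\E\norm Y^2\bigr)^{1/2}
 \le C_\sigma K\sqrt{\frac{\log N}N}.
\]
Lemma~\ref{lem:grid} extends this bound to all $\gamma\in\T^2$, with an extra factor $2$. Finally $\chi(P)\xi=\xi$, so $|\scalar\xi{U_A\Phi_0}|=\nu_K|\scalar\xi{G_\gamma y}|$ for some $\gamma\in\T^2$. Taking $K=\lfloor\Var A\rfloor+1$ gives \eqref{eq:overlap}.
\end{proof}

\section{Construction of Short Rotations}\label{sec:upper}

We shall build the target by moving amplitude into it from a reservoir state. For orthonormal $x,y$ and $z\in\C$ define
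\[
 R(x,y;z)=\exp\bigl(z\kb yx-\bar z\kb xy\bigr),\qquad
 \kappa(x,y)=\sup_z\ell(R(x,y;z)).
\]
This rotation maps $x$ to $\cos|z|\,x+(z/|z|)\sin|z|\,y$ and fixes the vectors orthogonal to $x$ and $y$. The function $\kappa$ is symmetric and does not depend on the phases of $x$ and $y$. From the definitions, for every unitary $V$,
\begin{gather}
 \ell(R(x,y;z))\le2|z|\,\norm{\kb yx}_*,\qquad \kappa(x,y)\le2\pi\norm{\kb yx}_*,\label{eq:direct}\\
 \ell(R(Vx,Vy;z))\le\ell(R(x,y;z))+2\ell(V).\label{eq:conj}
\end{gather}
Taking $V=R(y,w;\pi/2)$ gives, for orthonormal $x,y,w$,
\begin{equation}\label{eq:triangle}
 \kappa(x,w)\le\kappa(x,y)+2\kappa(y,w).
\end{equation}

Fix $\beta\in C_c^\infty(-2,2)$ with $0\le\beta\le1$ and $\beta=1$ on $[-1,1]$. For $L\in\{1,4,16,\dots\}$ and a parity $p\in\Z/2\Z$, let $g_L^p$ and $r_L^p$ be the normalisations of
\[
 \sum_{n\equiv p}\beta(n/L)\,e_n\qquad\text{and}\qquad\sum_{n\equiv p}\beta(n/L-5)\,e_n .
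\]
Both sums have squared norm between $L$ and $2L$. They are supported in $(-2L,2L)$ and $(3L,7L)$ respectively. The \textbf{reservoir} at scale $L$ is $r_L=r_L^0$.

\begin{theorem}\label{thm:rotation}
Let $L\ge4$ be a power of $4$ and let $|z|\le\pi/2$. Let $w$ be a real unit vector supported on levels $|n|<L$ of a single parity. Then
\begin{enumerate}[label=\textit{(\alph*)},nosep]
\item $\ell(R(r_L,w;z))\le C\bigl(1+|z|\sqrt L\bigr)$;
\item $\ell(R(r_L,w;z))\le C_\rho\bigl(L^\rho+|z|\sqrt{L/\log L}\bigr)$ for every $0<\rho\le1/2$.
\end{enumerate}
\end{theorem}

The proof follows five lemmas. For a sequence $h$ on $\Z$, let $\norm h_{\rm W}$ be the total variation norm of the measure on the circle such that $h_n=\int e^{in\omega}d\mu(\omega)$. This norm is submultiplicative, and it is at most $\norm h_{\ell^2}$ by Parseval's identity. It equals $1$ for the indicator of a residue class.

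\begin{lemma}\label{lem:elementary}
\textit{(i)} If $y\in\HH^1$ is orthogonal to $e_0$, then $\norm{\kb y{e_0}}_*\le\norm{Py}$.

\noindent\textit{(ii)} For $k\ge1$ we have $\norm{\sum_nh_n\kb{e_{n+k}}{e_n}}_*\le k\norm h_{\rm W}$.
\end{lemma}

\begin{proof}
The pairs $(m^2-n^2,m-n)$ with $m\ne n$ are distinct. So in (i) the density $-i\sum_mmy_me^{-i(am^2+bm)}$ satisfies \eqref{eq:criterion}. Its $L^1$ norm is at most its $L^2$ norm, which is $\norm{Py}$.

In (ii) it suffices, by integration over $\omega$, to treat $h_n=e^{in\omega}$. Take the measure $-ike^{-iak^2}e^{-ikb}\,db/2\pi$ on the circle $a=\omega/(2k)$. It satisfies \eqref{eq:criterion} and has norm $k$.
\end{proof}

\begin{lemma}\label{lem:combs}
Any two distinct vectors $x,y$ among the six orthonormal vectors $g_L^p,r_L^p,r_{4L}^p$ satisfy $\kappa(x,y)\le C$. Moreover, $\kappa(e_0,r_L)\le C(1+\log L)$.
\end{lemma}

\begin{proof}
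Let $\beta_1,\beta_2$ be two of the profiles $\beta(t)$, $\beta(t-5)$, $\beta(t/4-5)$, whose supports are disjoint. The map $(t,t')\mapsto(t^2-t'^2,t-t')$ is a diffeomorphism from $\{t\ne t'\}$ onto $\R\times(\R\setminus\{0\})$. Hence
\[
 (t-t')\beta_2(t)\beta_1(t')=F(t^2-t'^2,t-t')
\]
for some $F\in C_c^\infty(\R^2)$. Let $H_{mn}=L^{-1}\beta_2(m/L)\beta_1(n/L)$. Fourier inversion for $F$ and \eqref{eq:criterion} give $\norm H_*\le C$, uniformly in $L$.

The free gate $G=G_{(\pi/2,0)}$ equals $1$ on even levels and $-i$ on odd levels. The two blocks of $H$ that change parity are therefore $\frac14\sum_{l=0}^3(\pm i)^lG^{-l}HG^l$, and they also have $\norm\cdot_*\le C$. By \eqref{eq:direct}, $\kappa\le C$ for any two of the six vectors with different profiles and opposite parities. These pairs form a connected graph, so \eqref{eq:triangle} gives the first claim.

Lemma~\ref{lem:elementary}(i) gives $\kappa(e_0,r_1)\le C$. The product of the rotations that send $r_1$ to $r_4$, then to $r_{16}$, and so on up to $r_L$, fixes $e_0$ and has length at most $C\log L$. Now apply \eqref{eq:conj}.
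\end{proof}

The amplification step is an instance of the generation of $SO(3)$ by rotations about two axes, cf.\ \cite{Lo}.

\begin{lemma}\label{lem:amplify}
Let $r,g,v$ be orthonormal, let $0<\alpha\le\pi/4$, and put $w_\pm=\cos\alpha\,g\pm\sin\alpha\,v$. Then
\[
 \ell(R(r,v;z))\le3(1+|z|/\alpha)\max_\pm\kappa(r,w_\pm).
\]
\end{lemma}

\begin{proof}
After multiplying $r$ by a phase we may assume $z\ge0$. We work with rotations of the real span of $r,g,v$, extended complex-linearly and by the identity on the orthogonal complement. The rotations in the planes $(r,w_\pm)$ have axes $n_\pm=\cos\alpha\,v\mp\sin\alpha\,g$, which form an angle $2\alpha$. Rotations about $n_-$ displace $n_+$ by every angle in $[0,4\alpha]$.

Let $S$ be a rotation by an angle at most $4\alpha$. Choose $S_2$ about $n_-$ that displaces $n_+$ as much as $S$ does, and then $S_1$ about $n_+$ with $S_1S_2n_+=Sn_+$. Then $S=S_1S_2S_3$, where $S_3$ is a rotation about $n_+$. Finally, $R(r,v;z)$ is a product of at most $1+z/\alpha$ such rotations $S$.
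\end{proof}

Fix $p\in\{1,2\}$ and group the levels in pairs $f_j=e_{2j+p}$, $f_j'=e_{2j+p-1}$. For a bounded real sequence $\theta$, let $W_\theta$ act as $R(f_j',f_j;\theta_j)$ on the $j$th pair. Placing a sequence on one parity class does not increase $\norm\cdot_{\rm W}$, as one checks on exponentials. Thus Lemma~\ref{lem:elementary}(ii) gives
\begin{equation}\label{eq:pairs}
 W_\theta W_{\theta'}=W_{\theta+\theta'},\qquad
 \ell(W_\theta)\le2\norm\theta_{\rm W}\le2\norm\theta_{\ell^2}.
\end{equation}

This suffices for part (a). The next two lemmas provide the logarithm in part (b). Fix an integer $q\ge1$ and a number $d\ge1$. For a finitely supported real sequence $\theta$ define $\hat\theta(\omega)\in\C^q$ and $\mathcal N(\theta)$ by
\[
 \hat\theta_k(\omega)=\sum_{j\equiv k\bmod q}\theta_je^{-ij\omega},\qquad
 \mathcal N(\theta)=\int\max\bigl(\norm{\hat\theta(\omega)}_{\ell^\infty},\,d^{-1/2}\norm{\hat\theta(\omega)}_{\ell^2}\bigr)\,d\omega .
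\]
Here $d\omega$ is the normalised measure on the circle.

\begin{lemma}\label{lem:patterns}
We have $\ell(W_\theta)\le8\mathcal N(\theta)+Cq^3e^d$.
\end{lemma}

\begin{proof}
Regard vectors of $\R^q$ as $q$-periodic sequences. For $\zeta\in\{\pm1\}^q$, the unitary
\[
 \exp\Bigl(-\frac{i\pi}2\sum_{j:\,\zeta_j=-1}\bigl(\kb{f_j}{f_j'}+\kb{f_j'}{f_j}\bigr)\Bigr)
\]
has length at most $\pi q$, and it conjugates $W_h$ into $W_{\zeta h}$. Therefore
\begin{equation}\label{eq:signs}
 \ell(W_{\zeta h})\le2\norm h_{\rm W}+2\pi q .
\end{equation}

Let $\nu(\omega)$ be the integrand defining $\mathcal N(\theta)$. Write $\hat\theta=\nu\,(x+iy)$, where $x(\omega),y(\omega)\in\R^q$ have entries in $[-1,1]$ and squared Euclidean norm at most $d$. Fourier inversion gives
\[
 \theta_j=\int\nu\,(x_j\cos j\omega-y_j\sin j\omega)\,d\omega .
\]
For uniformly random $\zeta$, the Riesz product $\mathcal R_x(\zeta)=\prod_{k=1}^q(1+x_k\zeta_k)$ is non-negative and satisfies
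\[
 \E\mathcal R_x=1,\qquad \E\,\zeta_k\mathcal R_x=x_k,\qquad \E\mathcal R_x^2=\prod_k(1+x_k^2)\le e^d .
\]
Define real sequences $h^\zeta$ by
\[
 h^\zeta_j=\int\nu\,\bigl(\mathcal R_x(\zeta)\cos j\omega-\mathcal R_y(\zeta)\sin j\omega\bigr)\,d\omega .
\]
Then $\E\norm{h^\zeta}_{\rm W}\le2\mathcal N(\theta)$. Draw $S=\lceil q^2e^d\rceil$ independent patterns $\zeta^1,\dots,\zeta^S$, and write
\[
 \theta=\frac1S\sum_{l=1}^S\zeta^lh^{\zeta^l}+\theta' .
\]
For each $\omega$, every coordinate of $x-S^{-1}\sum_l\mathcal R_x(\zeta^l)\zeta^l$ has expected modulus at most $(e^d/S)^{1/2}\le1/q$. The same holds for $y$. Splitting $\theta'$ into its $q$ residue classes gives $\E\norm{\theta'}_{\rm W}\le2\mathcal N(\theta)$. Hence some choice of patterns satisfies
\[
 \frac1S\sum_l\norm{h^{\zeta^l}}_{\rm W}+\norm{\theta'}_{\rm W}\le4\mathcal N(\theta).
\]
By \eqref{eq:pairs} and \eqref{eq:signs}, $\ell(W_\theta)\le8\mathcal N(\theta)+2\pi qS$.
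\end{proof}

From now on a vector $\sum_jv_jf_j$ is identified with its sequence of coefficients.

\begin{lemma}\label{lem:mix}
Suppose that $M\ge2$, $q\ge d^2$, $q$ divides $M$ and $M$ divides $L/2$. Let $w$ be a real unit vector in $\spn\{f_j:-L/2\le j<L/2\}$. There is a unitary $V$, fixing every $f_j'$, such that $v=Vw$ is a real vector in the same span and
\[
 \ell(V)\le CM^2,\qquad \norm v_{\ell^\infty}\le CM^{-1/4},\qquad \mathcal N(v)\le Cd^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $V$ act by the same matrix $O\in SO(M)$ on every block $\{f_j:Ml\le j<M(l+1)\}$, $l\in\Z$, and as the identity on the $f_j'$. The matrix $O$ is a product of at most $M^2$ rotations in adjacent coordinates, with angles in $[-\pi,\pi]$. The periodic repetition of each has length at most $4\pi$, by Lemma~\ref{lem:elementary}(ii) with $k=2$. This proves the first bound.

Choose $O$ according to Haar measure. A coordinate of a uniform unit vector in $\R^M$ has fourth moment $3/(M(M+2))$. Separating real and imaginary parts gives
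\begin{equation}\label{eq:fourth}
 \E|x^{\mathsf T}Oy|^4\le48M^{-2}\norm x^4\norm y^4\qquad(x,y\in\C^M).
\end{equation}
Let $w^{(l)}\in\R^M$ be the blocks of $w$. Then $\E\sum_j|v_j|^4\le48M^{-1}\sum_l\norm{w^{(l)}}^4\le48/M$.

Next, $\hat v_k(\omega)=x^{\mathsf T}Oy(\omega)$, where $y(\omega)=\sum_le^{-iMl\omega}w^{(l)}$, and where $x_j=e^{-ij\omega}$ for $0\le j<M$ with $j\equiv k\bmod q$, the other entries being zero. We have $\norm x^2=M/q$ and $\int\norm{y(\omega)}^2d\omega=1$. By \eqref{eq:fourth},
\[
 \E\int\norm{\hat v(\omega)}_{\ell^\infty}d\omega
 \le\int\Bigl(\sum_k\E|\hat v_k(\omega)|^4\Bigr)^{1/4}d\omega\le Cq^{-1/4}\le Cd^{-1/2}.
\]
By Markov's inequality, there is an $O$ for which both $\sum_j|v_j|^4$ and $\int\norm{\hat v}_{\ell^\infty}d\omega$ are at most three times their means. Since $\int\norm{\hat v}_{\ell^2}^2d\omega=1$, the remaining bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rotation}]
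Let $p\in\{1,2\}$ be the parity of $w$, so that $w$ lies in the span of the $f_j$ with $-L/2\le j<L/2$. Put $g=g_L^{p-1}$ and $r=r_L^{p-1}$. By Lemma~\ref{lem:combs} and \eqref{eq:conj}, it suffices to prove the bounds with $r$ in place of $r_L$. For this range of $j$, the coefficient of $g$ on $f_j'$ is a constant $g_*\in[(2L)^{-1/2},L^{-1/2}]$.

Let $v$ be any real unit vector in the same span. Suppose that $0<\lambda\le\sqrt L/2$ and $\lambda\norm v_{\ell^\infty}\le1$, and put $\theta_j=\arcsin(\lambda v_j)$. Then $W_{\pm\theta}$ fixes $r$, and
\[
 W_{\pm\theta}\,g=\cos\alpha\,\tilde g\pm\sin\alpha\,v,\qquad \sin\alpha=\lambda g_* .
\]
Here $\lambda/\sqrt{2L}\le\alpha\le\pi/6$, and $\tilde g$ is a unit vector orthogonal to $r$ and $v$, the same for both signs. Lemma~\ref{lem:combs} and \eqref{eq:conj} give $\kappa(r,W_{\pm\theta}g)\le C+2\ell(W_\theta)$. By Lemma~\ref{lem:amplify},
\begin{equation}\label{eq:master}
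 \ell(R(r,v;z))\le C\Bigl(1+\frac{|z|\sqrt L}\lambda\Bigr)\bigl(1+\ell(W_\theta)\bigr).
\end{equation}

For (a), take $v=w$ and $\lambda=1/2$. Then $\ell(W_\theta)\le2$ by \eqref{eq:pairs}.

For (b), part (a) allows us to assume that $L$ is large in terms of $\rho$. Let $M$ be the largest power of $2$ with $M^2\le L^\rho$. Put
\[
 \lambda=M^{1/6},\qquad d=\tfrac1{12}\log M,
\]
and let $q$ be the power of $2$ in $[d^2,2d^2)$. Lemma~\ref{lem:mix} applies and provides $v=Vw$, with $Vr=r$. For large $L$ we have $\lambda\le\sqrt L/2$ and $\lambda\norm v_{\ell^\infty}\le CM^{-1/12}\le1$. Since $|\arcsin t-t|\le|t|^3$ on $[-1,1]$,
\[
 \norm{\theta-\lambda v}_{\ell^2}\le\lambda^3\norm v_{\ell^\infty}^2\le C .
\]
Apply Lemma~\ref{lem:patterns} to $\lambda v$ and \eqref{eq:pairs} to the remainder. This yields
\[
 1+\ell(W_\theta)\le C\bigl(1+\lambda d^{-1/2}+d^6M^{1/12}\bigr)\le C\lambda d^{-1/2}.
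\]
By \eqref{eq:master} and \eqref{eq:conj},
\[
 \ell(R(r,w;z))\le C\bigl(M^2+\lambda+|z|\sqrt{L/d}\bigr).
\]
As $d\ge c\rho\log L$, this proves (b).
\end{proof}

\section{Cost of Approximate Controllability}\label{sec:main}

We now combine the two preceding sections. The upper bounds rest on the following way of \textbf{depositing} a vector $y$ supported in $|n|<L$.

Apply Gram--Schmidt to the real and imaginary parts of the even and odd components of $y$. This gives $y=\sum_kc_kw_k$, with $c_k\in\C$ and at most four real orthonormal vectors $w_k$, each of a single parity and supported within the support of $y$. Suppose that the current state is $ar_L+x$, where $a\ge\norm y>0$ and $x$ is orthogonal to $r_L$ and to the $w_k$. Apply successively the rotations $R(r_L,w_k;z_k)$, where $z_k$ has the phase of $c_k$ and $|z_k|$ is the arcsine of $|c_k|$ divided by the current coefficient of $r_L$. The effect is exactly
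\begin{equation}\label{eq:deposit}
 ar_L+x\longmapsto a'r_L+y+x,\qquad a'=\sqrt{a^2-\norm y^2}.
\end{equation}
We always have $|z_k|\le\pi/2$. If $a'\ge1/2$, then also $|z_k|\le\pi\norm y$.

\begin{theorem}\label{thm:levels}
Let $E$ be the span of $N\ge2$ consecutive levels, and let $0<\eps\le1$. Then, with absolute constants,
\[
 c\sqrt{\frac N{\log N}}\le\sup_{\Phi_0,\Phi_1}\Cost_\eps(\Phi_0,\Phi_1)\le C\sqrt{\frac N{\log N}},
\]
where the supremum runs over the states in $E$. For every $\delta>0$, the upper bound holds with controls in $\mathcal A_\delta$. Moreover, for every state $\Phi_0\in\HH$, a uniformly random state $\xi\in E$ satisfies $1+\Cost_1(\Phi_0,\xi)\ge c\sqrt{N/\log N}$ with probability at least $1-1/N$.
\end{theorem}

\begin{proof}
For the lower bounds, relabel the levels of $E$ as $2N\le n<3N$. If $\norm{U_A\Phi_0-\xi}<1$, then $|\scalar\xi{U_A\Phi_0}|>1/2$. Theorem~\ref{thm:overlap} with $\sigma=0$ now gives the last assertion. The supremum is also at least $1/(2\pi)$ by \eqref{eq:trivial}, so the additive constant can be absorbed.

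For the upper bound, relabel the levels as $0\le n<N$, and let $L$ be the power of $4$ in $[N,4N)$. Use \eqref{eq:deposit} and Theorem~\ref{thm:rotation}(b) with $\rho=1/4$. We obtain unitaries $U_0,U_1$ of length at most $C\sqrt{N/\log N}$ with $U_kr_L=\Phi_k$. Proposition~\ref{prop:transfer}, applied to $U_1U_0^{-1}$, completes the proof.
\end{proof}

For targets that occupy infinitely many levels, the cost depends on the error.

\begin{theorem}\label{thm:sobolev}
For $s>0$ let
\[
 \mathcal S_s(\eps)=\sup\{\Cost_\eps(e_0,\Phi):\ \norm\Phi=1,\ \norm\Phi_s\le2\}.
\]
For $\eps$ sufficiently small in terms of $s$, and with constants depending only on $s$,
\[
 \mathcal S_s(\eps)\asymp
 \begin{cases}
  \eps^{1-1/(2s)}\big/\sqrt{\log(1/\eps)},&0<s<1/2,\\[2pt]
  \log(1/\eps),&1/2\le s<1,\\[2pt]
  1,&s\ge1.
 \end{cases}
\]
For every $\delta>0$, the upper bounds hold with controls in $\mathcal A_\delta$.
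\end{theorem}

\begin{proof}
In this proof the constants may depend on $s$. We begin with the lower bounds. For $s\ge1$, apply \eqref{eq:trivial} to the target $\sqrt{1-4^{-s}}\,e_0+2^{-s}e_1$.

Let $s<1$. Take $\sigma=0$ if $s<1/2$, and $\sigma\in(s-1/2,1/2)$ otherwise. Put $N=\lfloor(2\eps)^{-1/s}/3\rfloor$, and choose $\xi$ for which \eqref{eq:overlap} holds with $\Phi_0=e_0$. The state
\[
 \Phi=\sqrt{1-4\eps^2}\,e_0+2\eps\,\xi
\]
has $\norm\Phi_s^2\le2$. If $\norm{U_Ae_0-\Phi}<\eps$, then $|\scalar\xi{U_Ae_0}|>\eps$. Since $\eps\asymp N^{-s}$, this forces
\[
 (1+\Var A)\,e^{b_\sigma\Var A}\ge c\,\frac{N^{1/2+\sigma-s}}{\sqrt{\log N}} .
\]
The exponent of $N$ is positive, and $b_0=0$. Both remaining lower bounds follow.

For the upper bounds it suffices, by Proposition~\ref{prop:transfer}, to estimate lengths. Global phases are free gates, so we assume $\scalar{e_0}\Phi\ge0$. A state $\Phi\in\HH^1$ with this property equals $R(e_0,y;z)e_0$ for some unit vector $y\perp e_0$ in $\HH^1$ and some $z\in[0,\pi/2]$. We have $z\norm{Py}\le\frac\pi2\sin z\,\norm{Py}=\frac\pi2\norm{P\Phi}$. By \eqref{eq:direct} and Lemma~\ref{lem:elementary}(i),
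\begin{equation}\label{eq:energy}
 \ell(R(e_0,y;z))\le\pi\norm{P\Phi}.
\end{equation}
This settles the case $s\ge1$.

Let $s<1$. The component of $\Phi$ on $|n|\ge4^j$ has norm at most $2\cdot4^{-js}$. Fix $j_0=j_0(s)\ge1$ for which this bound is at most $1/2$. Choose $J>j_0$, with $4^J\asymp\eps^{-1/s}$, such that the normalised projection $\tilde\Phi$ of $\Phi$ onto $|n|<4^J$ is within $\eps/2$ of $\Phi$. Write
\[
 \tilde\Phi=y_{\rm low}+\sum_{j_0<j\le J}y_j ,
\]
where $y_{\rm low}$ is supported in $|n|<4^{j_0}$ and $y_j$ in $4^{j-1}\le|n|<4^j$. Then $\norm{y_{\rm low}}\ge1/2$ and $\norm{y_j}\le C4^{-js}$. Starting from $e_0$, proceed as follows.
\begin{enumerate}[nosep]
\item Rotate $e_0$ to $r_{4^{j_0}}$.
\item For $j=j_0+1,\dots,J$, rotate $r_{4^{j-1}}$ to $r_{4^j}$, and then deposit $y_j$ by \eqref{eq:deposit}.
\item Rotate $r_{4^J}$ to $e_0$, and then $e_0$ to $y_{\rm low}/\norm{y_{\rm low}}$.
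\end{enumerate}
Each rotation fixes the vectors already deposited, because the supports are disjoint. The final state is therefore exactly $\tilde\Phi$.

By Lemma~\ref{lem:combs} and \eqref{eq:energy}, the operations other than the deposits have total length at most $CJ$. The coefficient of the reservoir never falls below $1/2$ during the deposits, so the angles used for $y_j$ are at most $C4^{-js}$.

If $s\ge1/2$, each deposit has bounded length by Theorem~\ref{thm:rotation}(a). The total is then at most $CJ\le C\log(1/\eps)$. If $s<1/2$, Theorem~\ref{thm:rotation}(b) with $\rho=(1/2-s)/2$ bounds the total by
\[
 CJ+C\sum_{j=1}^J\Bigl(4^{j\rho}+\frac{4^{j(1/2-s)}}{\sqrt j}\Bigr)
 \le C\,\frac{4^{J(1/2-s)}}{\sqrt J}
 \le C\,\frac{\eps^{1-1/(2s)}}{\sqrt{\log(1/\eps)}} .\qedhere
\]
\end{proof}

The threshold at finite energy also appears for individual targets.

\begin{corollary}
Every state $\Phi\in\HH^1$ satisfies $\Cost_\eps(e_0,\Phi)\le2\pi\norm{P\Phi}$ for all $\eps>0$. For every $0<s<1$ there is a state $\Phi\in\HH^s$ such that $\Cost_\eps(e_0,\Phi)\to\infty$ as $\eps\to0$.
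\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:energy} and Proposition~\ref{prop:transfer}. For the second, choose $0<\sigma<1/2$ and $s'$ with $s<s'<\sigma+1/2$. For each $j\ge1$ let $\xi_j$ satisfy \eqref{eq:overlap} with $N=2^j$ and $\Phi_0=e_0$. These vectors have disjoint supports, and the normalisation $\Phi$ of $\sum_j2^{-js'}\xi_j$ belongs to $\HH^s$.

Suppose that $\Cost_\eps(e_0,\Phi)<K$ for all $\eps>0$. Passing to the limit in \eqref{eq:overlap} gives $2^{-js'}\le C'2^{-j(\sigma+1/2)}\sqrt j$ with $C'$ independent of $j$, which is false for large $j$. The cost is thus unbounded, and it is monotone in $\eps$.
\end{proof}

\section{Conclusions}

For a free particle controlled by its quasi-periodic phase, with unrestricted time, the total variation needed on $N$ consecutive levels has order $\sqrt{N/\log N}$. Jumps and large amplitudes do not improve this order over that of small, slow, smooth controls. A continuous control with $|A'|\le\delta$ has $\Var A\le\delta T$. For large $N$, most targets on $N$ levels therefore require such a control to last at least $c\,\delta^{-1}\sqrt{N/\log N}$.

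We have not determined the best constants, the time needed by controls of nearly least variation, or the cost of implementing an arbitrary unitary on $N$ levels.

\end{document}
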